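# Optimal sequential treatment allocation when the number of assignments depends on the outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individuals arrive in batches and each receives one of $K$ treatments, which are ranked by a smooth function of the mean and variance of their outcomes. Only the expectation $n$ of the number of individuals is known, and this number may depend on the outcomes in any way. We construct a policy whose expected regret is at most $\sqrt{2nV}+o(\sqrt{Kn})$ as $K$ and $n/K$ grow. Here $V$, which the policy does not know, is the sum of the asymptotic variances of the $K$ welfare estimates. A matching lower bound shows that the leading constant cannot be reduced. Batches and delays of size $o(\sqrt{Kn}/\log n)$ leave the constant unchanged, and it is compatible with logarithmic regret on each fixed problem.

## 1 Introduction

How long a treatment program lasts is often decided by how it performs. A job training scheme is renewed after a good year, a medical trial is prolonged while its results are inconclusive, and a clinic closes a study when the stock of one drug runs out. In each case the number $N$ of treated individuals depends on the outcomes or on the assignments. The policy maker may know the expected size $n$ of the program but has little control over the rule that ends it.

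Kock and Thyrsgaard (2017), henceforth KT, study sequential allocation with a random $N$, batches of size at most $\overline m$, and a Lipschitz welfare function $f$ of the mean and variance. Let $\Delta_i$ be the welfare gaps and $\overline{\log}\,x=\max(1,\log x)$. Their Theorem 2.1 bounds expected regret by a constant times
$$
\min\Big\{\overline m\sum_{i:\Delta_i>0}\frac{\overline{\log}(n\Delta_i^2)}{\Delta_i},\ \sqrt{n\overline mK\log(\overline mK)}\Big\}.\tag{1.1}
$$
The theorem requires $N$ to be independent of the outcomes. Without this assumption the regret of their policy can be linear in $n$ (Section 2.1).

We remove the assumption and determine the minimax regret, including its leading constant. Suppose that $f$ is continuously differentiable, $K\to\infty$, $n/K\to\infty$ and $\overline m\log n=o(\sqrt{Kn})$. Then
$$
\inf_{\pi}\ \sup_{\text{distributions}}\ \sup_{N:\,\mathbb EN\le n}\mathbb E\,R_N(\pi)=(1+o(1))\sqrt{2v_fKn},\tag{1.2}
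$$
where $v_f$ is the largest asymptotic variance of the plug-in estimator of welfare. If only the mean matters, the right side is $(1+o(1))\sqrt{Kn/2}$. Thus the factor $\sqrt{\overline m\log(\overline mK)}$ in (1.1) disappears, and the unspecified constant is replaced by the best possible one. The policy also adapts to the variances of the treatments at hand, and the adaptive bound is sharp as well.

A variant of the policy has, in addition, a logarithmic bound in which the batch size enters additively. For Lipschitz $f$ and every finite $K$, a simpler policy has regret of order $\sqrt{Kn}$ plus an additive batch term, without knowing $n$. This carries over to covariates.

The results have two limitations. The lower bound in (1.2) uses a stopping time, so we do not claim that the constant is optimal when $N$ is known to be independent of the outcomes. Also, our logarithmic bound has $\log n$ where (1.1) has $\overline{\log}(n\Delta_i^2)$.

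### 1.1 Related literature

Minimax regret treatment choice from a given sample was studied by Manski (2004), and local asymptotic theory for it by Hirano and Porter (2009). In the sequential problem, Kock, Preinerstorfer and Veliyev (2022) attain the order $\sqrt{Kn}$ for Lipschitz functionals at every deterministic $n$. By Jensen's inequality this covers independent $N$. They do not consider batches, dependent $N$ or sharp constants. Their companion paper (2020) treats covariates, as do Perchet and Rigollet (2013) for the mean.

For the mean of outcomes in $[0,1]$ and deterministic $n$, the smallest published leading term we know of is $\sqrt{2Kn}$ (Zimmert and Lattimore, 2019), which is twice ours. Bounds that adapt to variances, with additional logarithmic factors, are given by Audibert, Munos and Szepesvári (2009) and Cassel and Rosenberg (2026). Additive delay costs for the mean appear in Joulani, György and Szepesvári (2013) and Lancewicki et al. (2021). Luo and Schapire (2014) study random and adversarial horizons under full information.

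The closest work on the technical side is that of Simchi-Levi, Zheng and Zhu (2022) and Lee and Oh (2026). They use an exploration bonus inversely proportional to the number of observations, and show that it gives regret exponential tails. We take this bonus from them. For the mean without batches, our Theorem 2.5 is a short step from the tail bound of Lee and Oh.

Several other ingredients have precedents:

- Bounding regret through the largest shortfall of the best treatment's index comes from the analysis of MOSS (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Chapter 9).
- Lattimore (2015) favours selected treatments through larger bonuses.
- Hadiji (2019) and Zhu and Nowak (2020) pass assignment frequencies from one epoch to the next.
- Our handling of batches resembles the geometric epochs of UCB2 (Auer, Cesa-Bianchi and Fischer, 2002).
- The lower bound uses the method of Garivier, Ménard and Stoltz (2019).

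The main new step is to combine restarts with a promotion rule, so that the losses from all restarts in a cycle add up to a single exponential variable. This gives the exact constant for an arbitrary horizon.

Section 2 treats the problem without covariates. Section 3 adds covariates, Section 4 discusses delay, and Section 5 concludes. The proofs are in Section 6.

## 2 The allocation problem without covariates

There are $K\ge2$ treatments (KT have $K+1$). The vectors of potential outcomes $Y_t\in[0,1]^K$, $t\ge1$, are i.i.d. with marginals $P_1,\dots,P_K$. Only the outcome of the assigned treatment is observed.

The welfare function $f:[0,1]^2\to\mathbb R$ is Lipschitz for the $\ell_1$-norm, and we choose units so that its Lipschitz constant is at most one. Let $f^{(i)}$ be the value of $f$ at the mean and variance of $P_i$. Fix a best treatment $*$ and put $\Delta_i=f^{(*)}-f^{(i)}\in[0,2]$. A policy $\pi$, possibly randomized, assigns a treatment $\pi_t$ to every $t\ge1$. Its regret is
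$$
R_N(\pi)=\sum_{t=1}^N\Delta_{\pi_t}.
$$

A *horizon* is any random variable $N$ with values in $\{0,1,2,\dots\}$, defined jointly with the outcomes and assignments. It need not be independent of them, and it need not be a stopping time.

We say that the *lag* is $m\ge1$ if the outcome of individual $t$ is known when individual $t+m$ is treated. Batches of size at most $\overline m$ give $m=\overline m$. Our policies never use an outcome earlier than this, so the batch sizes may also depend on the outcomes.

Suppose that $f$ is continuously differentiable and that $P$ has mean $\mu$ and variance $\sigma^2$. The influence function of welfare and its variance are
$$
\psi_P(y)=\partial_1f(\mu,\sigma^2)\,(y-\mu)+\partial_2f(\mu,\sigma^2)\,\big((y-\mu)^2-\sigma^2\big),\qquad v(P)=\int\psi_P^2\,dP .
$$
We have $|\psi_P|\le2$ and $v(P)\le1$. Put $V=\sum_{i=1}^Kv(P_i)$ and $v_f=\max_Pv(P)$. All limits are taken for fixed $f$, along sequences $(K,n,m)$ such that
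$$
K\to\infty,\qquad n/K\to\infty,\qquad m\log n=o(\sqrt{Kn}).\tag{2.1}
$$

### 2.1 Examples

1. If $f=\mu$, then $V$ is the sum of the outcome variances and $v_f=1/4$.

2. If $f=\mu-\frac\alpha2\sigma^2$ with $0\le\alpha\le2$, then $v(P)=\sigma^2-\alpha\kappa_3+\frac{\alpha^2}4(\kappa_4-\sigma^4)$, where $\kappa_j$ is the $j$th central moment.

3. Permanent elimination fails under a dependent horizon. Take $f=\mu$, $m=1$ and two Bernoulli treatments with means $3/4$ and $1/4$. After $s$ observations of each, the policy of KT eliminates a treatment that trails by at least $32\sqrt{(2/s)\overline{\log}(n/s)}$. Let $E$ be the event that the better treatment is eliminated by time $t_0=2\lceil2048\,\overline{\log}\,n\rceil$. It has probability $p>0$. For $n\ge t_0$, the stopping time $N=t_0+\lfloor(n-t_0)/p\rfloor1_E$ satisfies $\mathbb EN\le n$, yet $\mathbb ER_N\ge(n-t_0-1)/2$.

### 2.2 The promotion policy

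The policy is built from *runs*. A run has a length $L$, credits $a_1,\dots,a_K>0$ and a tolerance $\varepsilon\in(0,1]$, and it uses only its own observations. Let $\hat f_i(s)$ be the welfare of the empirical distribution of the first $s$ outcomes of treatment $i$ in the run. Define the indices
$$
U_i(0)=\infty,\qquad U_i(s)=\min_{1\le r\le s}\Big\{\hat f_i(r)+\frac{a_i}r\Big\}.
$$
Let $T_i(t)$ count the assignments to $i$ among the first $t$ individuals of the run, with $T_i(t)=0$ for $t\le0$.

**A run.** For $t=1,\dots,L$:

1. Put $s_i=T_i(t-m)$ and $p_i=T_i(t-1)-s_i$. These are the numbers of observed and pending outcomes.
2. Call $i$ *open* if $p_i\le\varepsilon s_i+m/K$. Since $\sum_ip_i<m$, some treatment is open.
3. Assign the open treatment with the largest $U_i(s_i)$, breaking ties by the smallest label.

**Promotion policy $\hat\pi$.** Fix an integer $q\ge2$ and put $g=\lceil n/q^5\rceil$, $\underline L=q^4g$ and $\varepsilon=1/(8q^4)$. Repeat the following cycle, forgetting everything between cycles.

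1. *Pilot.* Give each treatment to $\lceil(n/K)^{1/4}\rceil$ individuals, and then give treatment 1 to $m$ more. Let $\hat P_i$ be the empirical distributions from the first part. Put $\hat v_i=v(\hat P_i)+1/q$ and $\hat V=\sum_i\hat v_i$.
2. *Runs.* Perform $q^2$ runs with tolerance $\varepsilon$. Each has length $\underline L+ug$, where $u$ is drawn afresh and uniformly from $\{1,\dots,q^3\}$. The ordinary credit of treatment $i$ is $\underline L\hat v_i/\sqrt{2n\hat V}$.
3. *Promotion.* A treatment that is assigned at least $g/2$ times in one run is promoted. In all later runs of the cycle its credit is $q^3$ times its ordinary credit.

The intuition is as follows. Put $\lambda=\sqrt{V/(2n)}$. The credits cost about $\lambda$ per individual. A run loses a further $L\min(Z,z)$, where $Z$ is the furthest that the best treatment's index ever falls below $f^{(*)}$, and $z$ is how far the other indices would fall if the best treatment were absent.

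Because credits are proportional to variances, $LZ$ is roughly exponential with mean $\lambda n$, whichever treatment is best. If $Z<z$, the best treatment takes over the end of the run. The random length makes it likely that this lasts long enough for promotion, after which the further loss almost stops. The exponential distribution is memoryless, so the further losses up to promotion have total mean at most about $\lambda n$, whatever the values of $z$. Expected regret is therefore at most about $\lambda\mathbb EN+\lambda n\le\sqrt{2nV}$.

### 2.3 Upper and lower bounds on regret

**Theorem 2.1.** *Let $f$ be continuously differentiable, fix $q\ge2$ and assume (2.1). Uniformly over all outcome distributions and all horizons with $\mathbb EN\le n$,*
$$
\mathbb E\,R_N(\hat\pi)\le\Big(1+\frac C{\sqrt q}\Big)\sqrt{2n\Big(V+\frac Kq\Big)}+o(\sqrt{Kn}),\tag{2.2}
$$
*where $C$ is universal. If $q\to\infty$ sufficiently slowly, then with the same uniformity*
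$$
\mathbb E\,R_N(\hat\pi)\le\sqrt{2nV}+o(\sqrt{Kn}).\tag{2.3}
$$

The leading term involves neither the batch size nor the Lipschitz constant. It depends only on how precisely the welfare of each treatment can be estimated. The next result shows that (2.3) cannot be improved near any configuration of equally good treatments whose variances $v(P_i)$ are bounded away from zero.

**Theorem 2.2.** *Let $f$ be continuously differentiable, $K\to\infty$ and $n/K\to\infty$. Fix $v_0>0$. Let $P_1,\dots,P_K$, which may vary along the sequence, have equal welfare and satisfy $v(P_i)\ge v_0$. Let problem $i$ be obtained by replacing $P_i$ with $P_i'$, where*
$$
\frac{dP_i'}{dP_i}=1+\theta\,\frac{\psi_{P_i}}{v(P_i)},\qquad\theta=\sqrt{2V/n}.
$$
*For every policy $\pi$, even with $m=1$, there are an $i$ and a bounded stopping time $N$ such that in problem $i$*
$$
\mathbb EN\le n\qquad\text{and}\qquad\mathbb E\,R_N(\pi)\ge(1-o(1))\sqrt{2nV}.
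$$
*The $o(1)$ term does not depend on $\pi$.*

The stopping time is a simple one. The program ends at a fixed date, or earlier if a fixed stock of treatment $i$ has been used up.

Taking all $P_i$ equal to a maximizer of $v$ in Theorem 2.2, and using $V\le Kv_f$ in (2.3), gives the following.

**Corollary 2.3.** *If $f$ is continuously differentiable, $v_f>0$ and (2.1) holds, then (1.2) holds. It remains true if $N$ is restricted to bounded stopping times.*

### 2.4 Logarithmic regret

To obtain a counterpart of the first term in (1.1), we open each cycle with successive elimination on a limited budget.

**Screened policy $\check\pi$.** At the start of a cycle put $\mathcal I_0=\{1,\dots,K\}$ and $k_r=\lceil64\cdot4^r\log n\rceil$. For $r=0,1,\dots$:

1. If $\sum_{l\le r}2^{-l}k_l|\mathcal I_l|>\sqrt{Kn}/q$, abandon the screening and perform a cycle of $\hat\pi$ with all $K$ treatments.
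2. Otherwise give each member of $\mathcal I_r$ to $k_r$ new individuals, and then give one member to $m$ more. Let $\mathcal I_{r+1}$ consist of the members whose estimate from these $k_r$ outcomes is within $2^{1-r}$ of the largest.
3. If only one treatment remains, give it to the next $\lceil qn\rceil$ individuals and end the cycle.

**Theorem 2.4.** *Theorem 2.1 also holds for $\check\pi$. Moreover, there are universal $c,C>0$ with the following property. Let $K\ge2$ and $n\ge\max(K,m,q^5)$, let the best treatment be unique, and suppose that $H=\sum_{i\ne*}\Delta_i^{-1}\log n\le c\sqrt{Kn}/q$. Then every horizon with $\mathbb EN\le n$ satisfies*
$$
\mathbb E\,R_N(\check\pi)\le C(H+m).
$$

For a fixed problem and fixed $q$, the condition on $H$ holds for all large $n$. When it fails, $\sqrt{Kn}<qH/c$, so the uniform bound is itself of order at most $qH$.

### 2.5 Unknown expected number of assignments

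Let $\tilde\pi$ perform runs $j=0,1,\dots$ with lengths $L_j=2^jm$, tolerance one, and all credits equal to $\sqrt{L_j/K}$. This policy uses neither $n$ nor derivatives of $f$.

**Theorem 2.5.** *For every $1$-Lipschitz $f$, all $K\ge2$, $m\ge1$ and $n>0$, and every horizon with $\mathbb EN\le n$,*
$$
\mathbb E\,R_N(\tilde\pi)\le C\Big(\sqrt{Kn}+m\,\overline{\log}\frac nm\ \overline{\log}\frac{Kn}m\Big),
$$
*where $C$ is universal.*

For $m\le n$ the right side is at most a constant times $\sqrt{mKn}$. Its order is therefore never worse than that of the uniform part of (1.1).

## 3 Outcomes depending on covariates

Suppose that $X_t\in[0,1]^d$ is seen before individual $t$ is treated, and that the pairs $(X_t,Y_t)$ are i.i.d. As in KT, the conditional means and variances are Hölder continuous with exponent $\beta\in(0,1]$ and constant $\Lambda$. Write $f^{(i)}(x)$ for $f$ evaluated at these conditional moments. Regret is now
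$$
R_N(\pi)=\sum_{t\le N}\big(\max_if^{(i)}(X_t)-f^{(\pi_t)}(X_t)\big).
$$
Given a Borel partition $B_1,\dots,B_F$ of $[0,1]^d$, let $\bar\pi$ run $\tilde\pi$ separately in each group. No assumption is made on the distribution of $X_t$.

**Theorem 3.1.** *Let $\mathbb EN\le n$ and $n_j=\mathbb E\sum_{t\le N}1\{X_t\in B_j\}$. For a universal $C$,*
$$
\mathbb E\,R_N(\bar\pi)\le C\sum_{j=1}^F\Big(\sqrt{Kn_j}+\Lambda n_j\operatorname{diam}(B_j)^\beta+m\,\overline{\log}^{\,2}(Kn)\Big).
$$
*Suppose further that $n\ge K$ and $m\,\overline{\log}^{\,2}(Kn)\le K(n/K)^{\beta/(2\beta+d)}$. Then cubes of side $1/\lfloor(n/K)^{1/(2\beta+d)}\rfloor$ give*
$$
\mathbb E\,R_N(\bar\pi)\le C_{d,\Lambda}\,n\,(K/n)^{\beta/(2\beta+d)}.
$$

Corollary 3.1.1 of KT has $\overline mK\log(\overline mK)$ in place of $K$, and it needs an independent horizon. We do not determine the sharp constant with covariates.

## 4 Outcomes observed with delay

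If outcomes are reported $D$ batches late, the lag is $m=(D+1)\overline m$, and all the results above apply with this $m$. Waiting is therefore free to first order as long as $(D+1)\overline m\log n=o(\sqrt{Kn})$. Within this range, (2.3) is smallest for the measurement date that minimizes $V$. For example, in the model of KT, waiting confines the noise to an interval of length $\bar a(D)$. For $f=\mu$, the bound (2.3) then gives $\bar a(D)\sqrt{Kn/2}+o(\sqrt{Kn})$.

The condition on $m$ is sharp up to the logarithm. Suppose that one of the $K$ treatments, chosen at random, is better than the rest by a fixed $\Delta$. If the first $m$ individuals are treated without feedback, the horizon $\lfloor n\rfloor$ gives regret at least $\Delta\min(m,\lfloor n\rfloor)/2$. Hence (1.2) fails if $m/\sqrt{Kn}\to\infty$.

## 5 Conclusions

With many treatments and a horizon that may depend on the outcomes, the minimax regret is $\sqrt{2v_fKn}$ to first order. One policy attains this value, adapts to the variances of the treatments, tolerates nearly the largest possible batches and delays, and has logarithmic regret on fixed problems. We have not determined the corresponding constants for a fixed number of treatments or for unknown $n$.

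## 6 Appendix

The letter $C$ denotes a universal constant whose value may change, and $\|\cdot\|_p$ is the $L^p$ norm.

We generate outcomes by giving each treatment an independent infinite i.i.d. list in each run, pilot and screening stage. The list is read in order. This does not change the law of the assignments, and any joint law of the assignments and $N$ can be reproduced on an extension of the new probability space.

We use Ville's inequality: a nonnegative supermartingale started at one ever reaches $x$ with probability at most $1/x$.

### 6.1 Auxiliary lemmas

Consider one list $y_1,y_2,\dots$ with distribution $P$ and welfare $f_P$. Put
$$
S(s)=s\big(\hat f(s)-f_P\big),\qquad S(0)=0,\qquad Z(a)=\sup_{s\ge1}\big(f_P-\hat f(s)-a/s\big)_+ .
$$

**Lemma 6.1.** *(a) For every $\eta>0$ there is a random variable $G(\eta)\ge0$ such that $|S(s)|\le\eta s+G(\eta)$ for all $s$, and $\mathbb P(G(\eta)\ge x)\le4e^{-\eta x/2}$. Also $\mathbb P(aZ(a)\ge x)\le4e^{-x/2}$.*

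*For the remaining parts let $f$ be continuously differentiable, and put $M(s)=\sum_{r\le s}\psi_P(y_r)$.*

*(b) There is a positive function $\xi$, depending only on $f$, with $\xi(h)\to0$ as $h\to\infty$ and with the following property. For each $h\ge1$ there is a random variable $W\ge0$ such that $\|W\|_2\le\xi(h)h$ and $|S(s)-M(s)|\le\xi(h)s/h+W$ for all $s$.*

*(c) For fixed $\eta>0$, uniformly in $P$ and $x\ge0$,*
$$
\mathbb P(aZ(a)\ge x)\le\exp\Big(-\frac{2x}{v(P)+\eta}\Big)+o(1)\qquad(a\to\infty).
$$

**Proof.** (a) The map $\phi(x_1,x_2)=f(x_1,x_2-x_1^2)$ is $4$-Lipschitz for the maximum norm $|\cdot|$ on the compact convex set $\{x_1^2\le x_2\le x_1\}$ of first and second moments. Let $Q(s)$ be the centred sum of the vectors $(y_r,y_r^2)$, $r\le s$. Then $|S(s)|\le4|Q(s)|$. Put
$$
G(\eta)=\sup_{s\ge0}\big(4|Q(s)|-\eta s\big).
$$
By Hoeffding's lemma, the four processes $\exp(\pm2\eta Q_l(s)-\eta^2s/2)$, $l=1,2$, are supermartingales. Ville's inequality gives the tail bound for $G(\eta)$. For $z>0$, the event $Z(a)>z$ implies $G(z)>a$, which gives the second tail bound.

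(b) The gradient of $\phi$ is uniformly continuous, and $M(s)$ is the linear term in the expansion of $S(s)$. Hence
$$
|S(s)-M(s)|\le\omega\big(|Q(s)|/s\big)\,|Q(s)|
$$
for a nondecreasing function $\omega$ on $[0,1]$ that depends only on $f$ and has $\omega(0+)=0$.

If $|Q(s)|\le s/\sqrt h$, the right side is at most $\omega(h^{-1/2})(s/h+G(1/h))$. Otherwise $|Q(s)|\le G(h^{-1/2})$. We may therefore take
$$
W=\omega(h^{-1/2})\,G(1/h)+\omega(1)\,G(h^{-1/2}).
$$
Part (a) gives $\|W\|_2\le C\big(\omega(h^{-1/2})h+\omega(1)\sqrt h\big)=o(h)$.

(c) For $x$ near zero the exponential is uniformly near one, and for large $x$ part (a) applies. So it suffices to let $x$ range over a compact subset of $(0,\infty)$.

Apply (b) with $h=a$, and put $\delta=\sqrt{\xi(a)}$ and $x'=x-\delta-\delta^2$. Then $\mathbb P(W>\delta a)\le\delta^2$. If $aZ(a)\ge x$, some $s$ satisfies $-S(s)\ge a+(x-\delta)s/a$. If also $W\le\delta a$, then
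$$
-M(s)\ge(1-\delta)a+x's/a .
$$
Let $v=v(P)$ and $\gamma=2x'/(a(v+\eta))$. Since $|\psi_P|\le2$, for all large $a$, uniformly in $P$ and $x$,
$$
\mathbb Ee^{-\gamma\psi_P(y_1)}\le\exp(\gamma^2ve^{2\gamma}/2)\le\exp(\gamma^2(v+\eta)/2)=\exp(\gamma x'/a).
$$
By Ville's inequality, such an $s$ exists with probability at most $\exp(-2(1-\delta)x'/(v+\eta))$. Since $\delta\to0$, the claim follows. ∎

Now fix a run and its lists. Order the pairs $(i,s)$, $s\ge0$, by decreasing $U_i(s)$, breaking ties first by smaller $i$ and then by smaller $s$. Each $U_i$ is nonincreasing, so a run with $m=1$ selects exactly the first $L$ pairs. We call this the *ideal run* and write $\tau_i$ for its number of assignments to $i$.

**Lemma 6.2.** *For every realization of the lists there are $b_i\ge0$ such that*
$$
T_i(L)\le(1+\varepsilon)\tau_i+b_i,\qquad\sum_ib_i\le b:=m+\frac{2m}\varepsilon\log\Big(1+\frac{KL}m\Big).
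$$
*In particular, the regret of the run is at most $(1+\varepsilon)\sum_i\tau_i\Delta_i+2b$.*

**Proof.** Since $\sum_iT_i(L-1)<\sum_i\tau_i$, some treatment $w$ has $T_w(L-1)<\tau_w$. At every time $t\le L$, the pair $(w,s_w)$ is therefore among the first $L$ pairs.

Suppose that $w$ is open at time $t$ and that $i$ is assigned. Then $(i,s_i)$ is also among the first $L$ pairs, so $s_i\le\tau_i-1$ and
$$
T_i(t)=s_i+p_i+1\le(1+\varepsilon)\tau_i+m/K .
$$
We may thus take $b_i$ to be $m/K$ plus the number of assignments to $i$ made while $w$ is not open.

To count these times, put $\rho(t)=\log(1+KT_w(t)/m)$. If $w$ is not open at time $t$, then $T_w(t-1)>(1+\varepsilon)T_w(t-m)+m/K$. Since $\varepsilon\le1$, this gives
$$
\rho(t-1)-\rho(t-m)\ge\log(1+\varepsilon)\ge\varepsilon/2 .
$$
These differences are nonnegative for every $t$. Their sum over $t\le L$ telescopes to at most $m\log(1+KL/m)$, which proves the bound on $\sum_ib_i$. ∎

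**Lemma 6.3.** *Let $Z=Z(a_*)$ be computed from the list of the best treatment. Let $\ell$ be the index of the $L$th pair among those with $i\ne*$, and put $z=(f^{(*)}-\ell)_+$. Then*
$$
\sum_i\tau_i\Delta_i\le L\min(Z,z)+\sum_ia_i+\sum_iS_i\big((\tau_i-1)_+\big)+2K .
$$

**Proof.** All the infinitely many pairs $(*,s)$ have index at least $f^{(*)}-Z$, and at least $L$ pairs have index at least $f^{(*)}-z$. So each of the first $L$ pairs has index at least $f^{(*)}-\min(Z,z)$.

For $s=\tau_i-1\ge1$ it follows that $\hat f_i(s)+a_i/s\ge f^{(*)}-\min(Z,z)$, that is,
$$
s\Delta_i\le s\min(Z,z)+a_i+S_i(s).
$$
This also holds for $s=0$. Sum over $i$ and use $\Delta_i\le2$. ∎

**Lemma 6.4.** *Suppose that a policy consists of i.i.d. cycles, each of length at least $qn$. Fix $\lambda\ge0$. Let $\Xi\ge0$ be the maximum, over $t$ from zero to the length of a cycle, of the regret of its first $t$ individuals minus $\lambda t$. Then every horizon with $\mathbb EN\le n$ satisfies*
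$$
\mathbb ER_N\le\lambda n+\mathbb E\,\Xi+3\|\Xi\|_2/\sqrt q .
$$

**Proof.** We may assume that $0<\|\Xi\|_2<\infty$. Let $\Xi_1,\Xi_2,\dots$ belong to the successive cycles. At most $N/(qn)$ cycles after the first have begun by time $N$. For any $\eta>0$, therefore,
$$
R_N\le\lambda N+\Xi_1+\frac N{qn}(\mathbb E\,\Xi+\eta)+\sup_{k\ge0}\sum_{c=2}^{k+1}(\Xi_c-\mathbb E\,\Xi-\eta).
$$
Kingman's (1962) inequality states that a random walk started at zero, with i.i.d. increments of mean $-\eta$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\eta)$. Take expectations and choose $\eta=\sqrt q\,\|\Xi\|_2$. ∎

### 6.2 Proof of Theorem 2.1

Throughout, $q$ is fixed, and all $o(\cdot)$ terms are uniform over the outcome distributions. We write $o_2(x)$ for a random variable whose $L^2$ norm is $o(x)$. Put
$$
h=\sqrt{n/K},\qquad V_q=V+K/q,\qquad\lambda=\sqrt{V_q/(2n)} .
$$
Note that $Kh=n/h=\sqrt{Kn}$. Eventually $n/q\le\underline L\le2n/q$, and every run has length $L\le(1+1/q)\underline L$. By (2.1), the quantity $b$ in Lemma 6.2 is $o(\sqrt{Kn})$, and hence also $o(g)$.

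Consider one cycle. Let $\mathcal F_j$ be generated by the pilot and by the lists and lengths of the first $j$ runs. Let $Z_j$ and $z_j$ be the variables of Lemma 6.3 for run $j$. Given $\mathcal F_{j-1}$ they are independent, because $Z_j$ depends only on the list of $*$, while $z_j$ depends only on the other lists and the length. Put
$$
\zeta_j=\frac{\underline LZ_j}{\lambda n},\qquad A_j=\frac{\underline L\min(Z_j,z_j)}{\lambda n}.
$$

*Step 1: the credits.* The variance $v(P)$ is a uniformly continuous function of the first four moments of $P$, and the pilot size tends to infinity. Hence
$$
\max_i\|\hat v_i-v(P_i)-1/q\|_2=o(1),\qquad\|\hat V-V_q\|_2=o(K).
$$
Put $\kappa=\hat v_*\sqrt{V_q/\hat V}$. It follows that the event
$$
\mathcal G=\{\kappa\ge v(P_*)+1/(2q)\}\in\mathcal F_0
$$
has probability $1-o(1)$.

Since $1/q\le\hat v_i\le2$, we always have $\kappa\ge(2q^3)^{-1/2}$. For the same reason, every credit lies between two positive multiples of $h$ that depend only on $q$. At most $4q^6$ treatments are promoted in a cycle. As $K\to\infty$, in every run
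$$
\sum_ia_i=\underline L\sqrt{\hat V/(2n)}+O(h)=\lambda\underline L+o_2(\sqrt{Kn}).
$$

*Step 2: the regret of one run.* Lemma 6.1(b) gives
$$
\sum_iS_i\big((\tau_i-1)_+\big)\le\sum_iM_i(\tau_i)+2K+\xi(h)\frac Lh+\sum_iW_i .
$$
Given $\mathcal F_{j-1}$ and $L$, the first sum on the right adds up the centred influence values of the $L$ outcomes drawn by the ideal run. These are martingale differences bounded by 2, so the sum has $L^2$ norm $O(\sqrt n)=o(\sqrt{Kn})$. The other terms are $o_2(\sqrt{Kn})$ because $h\to\infty$.

By Lemmas 6.2 and 6.3 and Step 1, the regret of run $j$ is at most
$$
(1+\varepsilon)\big\{\lambda\underline L+(1+1/q)\lambda nA_j\big\}+o_2(\sqrt{Kn}).\tag{6.1}
$$

*Step 3: promotion.* In run $j$, let $\Theta\le\infty$ be the number of pairs $(i,s)$ with $i\ne*$ and $U_i(s)\ge f^{(*)}-Z_j$. The ideal run uses only pairs with index at least $f^{(*)}-Z_j$, so $\tau_*\ge L-\Theta$. Moreover, $Z_j<z_j$ implies $\Theta<L$.

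The variable $\Theta$ does not depend on $L=\underline L+ug$, and at most one value of $u$ gives $L-g<\Theta<L$. This event therefore has conditional probability at most $q^{-3}$.

If instead $\Theta\le L-g$, then $\tau_*\ge g$. Summing Lemma 6.2 over $i\ne*$ then shows that, eventually,
$$
T_*(L)\ge\tau_*-\varepsilon L-b\ge g-g/4-b\ge g/2 .
$$
Let $E_j$ be the event that $*$ is first promoted by run $j$. On the event that it was not promoted earlier, we have shown that
$$
\mathbb P(Z_j<z_j\mid\mathcal F_{j-1})\le\mathbb P(E_j\mid\mathcal F_{j-1})+q^{-3}.\tag{6.2}
$$

*Step 4: summing over the runs.* If $*$ has its ordinary credit, then $a_*Z_j=\kappa\zeta_j/2$. If it has been promoted, then $a_*Z_j=q^3\kappa\zeta_j/2$. In both cases Lemma 6.1(a) gives, for some $c_q>0$,
$$
\mathbb P(\zeta_j\ge x\mid\mathcal F_{j-1})\le4e^{-c_qx}.\tag{6.3}
$$
On $\mathcal G$, apply Lemma 6.1(c) with $\eta=1/(2q)$. Uniformly in $x$, the same probability is at most $e^{-x}+o(1)$ before promotion, and at most $e^{-q^3x}+o(1)$ after it. By (6.3) and dominated convergence, the errors remain $o(1)$ after integration against $(1+2x)\,dx$.

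Work on $\mathcal G$ before promotion, conditionally on $\mathcal F_{j-1}$. Uniformly in $y\ge0$,
$$
\mathbb E\min(\zeta_j,y)\le1-e^{-y}+o(1)\le\mathbb P(\zeta_j<y)+o(1),
$$
$$
\mathbb E\min(\zeta_j,y)^2\le\int_0^y2xe^{-x}dx+o(1)\le2\,\mathbb P(\zeta_j<y)+o(1).
$$
By conditional independence we may substitute $y=\underline Lz_j/(\lambda n)$ and average. Together with (6.2), this gives
$$
\mathbb E[A_j^r\mid\mathcal F_{j-1}]\le r\big\{\mathbb P(E_j\mid\mathcal F_{j-1})+q^{-3}\big\}+o(1),\qquad r=1,2.\tag{6.4}
$$
After promotion, (6.4) follows from $A_j\le\zeta_j$ and the tail bound $e^{-q^3x}+o(1)$. So (6.4) holds on all of $\mathcal G$.

The events $E_j$ are disjoint and there are $q^2$ runs. On $\mathcal G$, for every $l\ge0$, we conclude that
$$
\mathbb E\Big[\sum_{j>l}A_j^r\ \Big|\ \mathcal F_l\Big]\le r(1+1/q)+o(1),\qquad r=1,2.
$$
Now use the expansion $(\sum_jA_j)^2=\sum_jA_j^2+2\sum_lA_l\sum_{j>l}A_j$. By (6.3), the complement of $\mathcal G$ contributes $o(1)$ to the first two moments of $\sum_jA_j$. Hence
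$$
\mathbb E\sum_jA_j\le1+\frac1q+o(1),\qquad\mathbb E\Big(\sum_jA_j\Big)^2\le8+o(1).\tag{6.5}
$$

*Step 5: conclusion.* The pilot costs at most $2(K\lceil\sqrt h\rceil+m)=o(\sqrt{Kn})$. If the $t$th individual of the cycle belongs to run $j$, then $j\underline L\le t+\underline L$. Summing (6.1) over the first $j$ runs shows that the variable $\Xi$ of Lemma 6.4 satisfies
$$
\Xi\le(1+\varepsilon q^2)\lambda\underline L+(1+\varepsilon)(1+1/q)\lambda n\sum_jA_j+o_2(\sqrt{Kn}).
$$
By (6.5),
$$
\mathbb E\,\Xi\le(1+C/q)\lambda n+o(\sqrt{Kn}),\qquad\|\Xi\|_2\le C\lambda n+o(\sqrt{Kn}).
$$
The cycles are i.i.d. and have length at least $q^2\underline L\ge qn$. Lemma 6.4 and the identity $2\lambda n=\sqrt{2nV_q}$ give (2.2).

Since $V\le K$, the right side of (2.2) is at most $\sqrt{2nV}+C\sqrt{Kn/q}+o(\sqrt{Kn})$. For each $q$, the remainder depends only on $f$ and $(K,n,m)$. A diagonal choice of $q$ gives (2.3). ∎

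### 6.3 Proof of Theorem 2.2

Write $v_i=v(P_i)\in[v_0,1]$. Since $\theta\to0$ and $|\psi_{P_i}|\le2$, each $P_i'$ is eventually a probability distribution. Expand $f$ and the logarithm. Uniformly in $i$, the welfare of $P_i'$ exceeds that of $P_i$ by $(1+o(1))\theta$, and
$$
\mathrm{KL}(P_i\|P_i')=(1+o(1))\frac{\theta^2}{2v_i}.
$$

Let $\mathbb P_0$ refer to the unperturbed problem and $\mathbb P_i$ to problem $i$. Here $T_i(t)$ counts all assignments to $i$ up to time $t$. Draw $I$ with probabilities $v_i/V$. Let $\mathbb Q_0$ be the joint law of $I$ and the history when the history follows $\mathbb P_0$, and let $\mathbb Q_1$ be the joint law when it follows $\mathbb P_I$. By the chain rule, their divergence up to time $t$ is
$$
\sum_i\frac{v_i}V\,\mathbb E_0T_i(t)\,\mathrm{KL}(P_i\|P_i')=(1+o(1))\frac{\theta^2t}{2V}=(1+o(1))\frac tn .
$$

Put $k=\lceil n/\sqrt K\rceil$, and let $\nu_i\le\infty$ be the time of the $k$th assignment to $i$. Fix $A>0$. For $t\le An$, Markov's inequality gives
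$$
\mathbb Q_0(\nu_I\le t)\le\sum_i\frac{v_i}V\,\frac{\mathbb E_0T_i(t)}k\le\frac A{v_0\sqrt K}=o(1).
$$
Let $p_l=\mathbb Q_l(\nu_I>t)$. By the data processing inequality, the divergence above is at least $p_0\log(1/p_1)$ minus the binary entropy of $p_0$. Since $p_0\to1$, we obtain $p_1\ge(1-o(1))e^{-t/n}$, uniformly in $t\le An$.

Summing over $0\le t<An$ shows that some $i$ satisfies
$$
\mathbb E_i\min(\nu_i,\lceil An\rceil)\ge(1-e^{-A}-o(1))\,n .
$$
Let $t_0\le\lceil An\rceil$ be the largest integer with $\mathbb E_i\min(\nu_i,t_0)\le n$, and put $N=\min(\nu_i,t_0)$. Raising $t_0$ by one raises this expectation by at most one. Hence $\mathbb E_iN\ge(1-e^{-A}-o(1))n$.

At most $k=o(n)$ of the first $N$ individuals receive the best treatment $i$. Therefore
$$
\mathbb E_iR_N\ge(1-o(1))\,\theta\,(\mathbb E_iN-k)\ge(1-e^{-A}-o(1))\sqrt{2nV}.
$$
None of the error terms depends on the policy, and $A$ is arbitrary. ∎

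### 6.4 Proof of Theorems 2.4 and 2.5

**Proof of Theorem 2.4.** Assume that $n\ge\max(K,m,q^5)$, which eventually holds under (2.1). Stage $r$ is performed only if $2^{-r}k_r|\mathcal I_r|\le n$. This forces $2^r\le n$ and $k_r|\mathcal I_r|\le n^2$. So there are at most $n$ stages, and a whole cycle has length at most $Cn^3$.

By Hoeffding's inequality, a given estimate in stage $r$ is wrong by more than $2^{-r}$ with probability at most $4\exp(-k_r4^{-r}/8)\le4n^{-8}$. The event that this happens for some estimate in the cycle has probability at most $4n^{-6}$. It contributes at most $C$ to the $L^2$ norm of the cycle's regret.

Outside this event, $*$ is never removed, and every member of $\mathcal I_r$ has $\Delta_i\le8\cdot2^{-r}$. A sole survivor is then optimal. The stages performed have total regret at most
$$
8\sum_r2^{-r}k_r|\mathcal I_r|+16m\le8\sqrt{Kn}/q+16m .
$$
Screening thus adds at most $8\sqrt{Kn}/q+16m+C$ to the bounds on $\mathbb E\,\Xi$ and $\|\Xi\|_2$ in Step 5. Since $\sqrt{Kn}/q\le\sqrt{nV_q/q}$, the bounds (2.2) and (2.3) are preserved.

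For the second claim, every set $\mathcal I_r$ that enters the budget test has at least two members, so $|\mathcal I_r|\le2|\mathcal I_r\setminus\{*\}|$. Outside the exceptional event, the tested sum is therefore at most
$$
2\sum_{i\ne*}\ \sum_{r:\,2^r\le8/\Delta_i}2^{-r}k_r\le C_1H
$$
for a universal $C_1$. With $c=1/C_1$ the screening is not abandoned, and the regret of the whole cycle has $L^2$ norm at most $C(H+m)$. Apply Lemma 6.4 with $\lambda=0$. ∎

**Proof of Theorem 2.5.** If $n<m$, then $\mathbb ER_N\le2n\le2m$. So let $n\ge m$.

Let $h_j=\sqrt{L_j/K}$, and let $\tilde R_j$ be the regret of the $j$th ideal run. Lemmas 6.3 and 6.1(a) give
$$
\tilde R_j\le L_jZ(h_j)+Kh_j+L_j/h_j+\sum_iG_i(1/h_j)+2K .
$$
The tail bounds of Lemma 6.1(a) then yield $\|\tilde R_j\|_3\le C\sqrt{KL_j}$ when $L_j\ge K$. When $L_j<K$, the same bound follows from $\tilde R_j\le2L_j$.

By Markov's inequality, run $j$ begins by time $N$ with probability at most $\alpha_j=\min(1,2n/L_j)$. Lemma 6.2 and Hölder's inequality give
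$$
\mathbb ER_N\le C\sum_{j\ge0}\sqrt{KL_j}\,\alpha_j^{2/3}+Cm\sum_{j\ge0}\alpha_j\log(1+2^jK).
$$
Split both sums at $L_j=2n$. The first sum is geometric on each side and is at most $C\sqrt{Kn}$. The second is at most $C\,\overline{\log}(n/m)\,\overline{\log}(Kn/m)$. ∎

### 6.5 Proof of Theorem 3.1

Groups of probability zero may be ignored. The members of any other group form an i.i.d. sequence with lag $m$. Their number among the first $N$ individuals is a horizon with mean $n_j$. Theorem 2.5 therefore bounds their regret relative to the welfare values $f_j^{(i)}$ computed from the within-group means and variances.

Put $\delta_j=\Lambda\operatorname{diam}(B_j)^\beta$ and let $x\in B_j$. The conditional mean at $x$ is within $\delta_j$ of the group mean. The group variance is the average conditional variance plus the variance of the conditional mean, and the latter is at most $\min(1,\delta_j^2)\le\delta_j$. Hence $|f^{(i)}(x)-f_j^{(i)}|\le3\delta_j$, and each member of the group adds at most $6\delta_j$ to the regret. This proves the first bound.

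With $J^d$ cubes of side $1/J$, the Cauchy–Schwarz inequality and $\sum_jn_j\le n$ turn this bound into
$$
C_{d,\Lambda}\big(\sqrt{KnJ^d}+nJ^{-\beta}+J^dm\,\overline{\log}^{\,2}(Kn)\big).
$$
For $J=\lfloor(n/K)^{1/(2\beta+d)}\rfloor$ and $m$ in the stated range, each of the three terms is at most $2n(K/n)^{\beta/(2\beta+d)}$. ∎

## References

Audibert, J.-Y. and S. Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.

Audibert, J.-Y., R. Munos and C. Szepesvári (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410.

Auer, P., N. Cesa-Bianchi and P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.

Cassel, A. and A. Rosenberg (2026). Quantile of means: a bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107.

Garivier, A., P. Ménard and G. Stoltz (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research* 44.

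Hadiji, H. (2019). Polynomial cost of adaptation for X-armed bandits. *NeurIPS*.

Hirano, K. and J. Porter (2009). Asymptotics for statistical treatment rules. *Econometrica* 77.

Joulani, P., A. György and C. Szepesvári (2013). Online learning under delayed feedback. *ICML*.

Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika* 49.

Kock, A. B., D. Preinerstorfer and B. Veliyev (2020). Functional sequential treatment allocation with covariates. arXiv:2001.10996.

Kock, A. B., D. Preinerstorfer and B. Veliyev (2022). Functional sequential treatment allocation. *Journal of the American Statistical Association* 117.

Kock, A. B. and M. Thyrsgaard (2017). Optimal sequential treatment allocation. arXiv:1705.09952.

Lancewicki, T., S. Segal, T. Koren and Y. Mansour (2021). Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*.

Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.

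Lattimore, T. and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.

Lee, H. and M. Oh (2026). Unified framework of distributional regret in multi-armed bandits and reinforcement learning. arXiv:2605.05102.

Luo, H. and R. Schapire (2014). Towards minimax online learning with unknown time horizon. *ICML*.

Manski, C. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica* 72.

Perchet, V. and P. Rigollet (2013). The multi-armed bandit problem with covariates. *Annals of Statistics* 41.

Simchi-Levi, D., Z. Zheng and F. Zhu (2022). A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969.

Zhu, Y. and R. Nowak (2020). On regret with multiple best arms. *NeurIPS*.

Zimmert, J. and T. Lattimore (2019). Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*.
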